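# A SMOOTHING ACTIVE SET METHOD WITH FINITELY MANY ACTIVE SET CHANGES FOR DEFINABLE NON-LIPSCHITZ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a smoothing active set method that minimizes a continuous, possibly non-Lipschitz and nonconvex function over a polyhedron and cannot zigzag. We assume that the smoothing function is definable in an o-minimal structure (for example, semialgebraic), that its gradient is continuous and is Lipschitz for each smoothing parameter, and that the outer iterates stay in a given ball. Then the active set changes only finitely many times in the whole infinite run. The outer iterates have finite length and converge to a stationary point associated with the smoothing function. No constraint qualification, strict complementarity or second-order condition is used. The bounds on the number of changes and on the length do not depend on the starting point or on the monotone solver used on the faces, and they are uniform over definable families of problems. For $\ell_p$ penalties on nonnegative variables, the support of the limit is identified finitely, and the outer iterates converge R-linearly if the loss is analytic. Two examples show that the switching rule and the parameter update of Zhang and Chen can each change the active set infinitely often on semialgebraic data.

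**Key words.** Non-Lipschitz, nonconvex, smoothing active set method, finite identification, degeneracy, o-minimal structure

**AMS subject classifications.** 65K10, 90C26, 90C46, 03C64

## 1. Introduction

The purpose of an active set method is to reduce a linearly constrained problem, after finitely many steps, to a problem on one face of the feasible set. When the faces are searched inexactly, the method may instead drop and recover constraints forever. This is known as zigzagging [11]. For the projected gradient method it is excluded near a nondegenerate stationary point [4, 5]. Friedlander and Martínez [12] obtained finite termination in the presence of degeneracy for convex quadratic programs with bounds. Hager and Zhang [13] treated nonconvex smooth objectives on polyhedra. In the degenerate case, their method ends in its face phase if the iterates converge to a point satisfying linear independence and the strong second-order sufficient condition.

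Non-Lipschitz objectives are commonly handled by smoothing [3, 6, 22]. Zhang and Chen [24] joined the two techniques for the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in R^n: c_i^Tx=d_i,\ i\in\mathcal M_E;\ \ c_i^Tx\le d_i,\ i\in\mathcal M_I\},\tag{1.1}$$

where $f$ is only continuous. They proved that accumulation points of their method are stationary. Their identification results concern a fixed smooth function. To show that only the face phase is eventually used, they also assume convergence, linear independence and the strong second-order condition. This leaves open whether a smoothing active set method can be guaranteed to settle on one face as the smoothing parameter tends to zero, and whether its iterates have a limit.

The available results on definable functions do not answer these questions. The Kurdyka–Łojasiewicz theory [1, 2, 15] gives convergence for a fixed objective and for steps tied to its gradient, but by itself does not control the active set. Schechtman [19] described the limits of gradients of definable smoothing functions. Tao gave counterexamples to whole-sequence convergence of variable-smoothing splitting methods [20], and proved convergence for prescribed parameter sequences [21]. The recent non-oscillation theorems [25, 26] concern continuous-time gradient trajectories of a fixed potential.

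We answer both questions affirmatively for definable smoothing functions and bounded iterates. Our method differs from that of [24] in three ways.

- Constraints are released only when doing so lowers the smoothed objective by at least the current tolerance for the gradient on the face.
- The smoothing parameter is lowered only as far as the current point remains nearly stationary on its face.
- A small anchoring term is added to each face subproblem. This allows any face solver satisfying the requirements of [24].

In section 2 we prove the main tool, a bound on the total normalized decrease among nearly stationary points of a definable family of functions (Theorem 2.2). In section 3 we deduce that the active set changes a bounded number of times and that the outer iterates converge (Theorem 3.3). To our knowledge, such an identification result without nondegeneracy is new even for a nonconvex polynomial on a box. For a polynomial loss with an $\ell_p$ penalty on nonnegative variables, the bound depends only on the dimension, the number of constraints, the degree and the radius of a ball containing the iterates. In section 4 we show that neither the switching rule nor the parameter update of [24] gives such guarantees.

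We use the following notation. The norm is Euclidean, $P_\Omega$ is the projection onto $\Omega$, $T(x)$ is the tangent cone, and $t_+=\max\{t,0\}$. For $S\subset R$, $|S|$ is its Lebesgue measure. The active set at $x\in\Omega$ is $\mathcal A(x)=\{i: c_i^Tx=d_i\}$. For a smooth function $\psi$, the projected gradient is $\nabla_\Omega\psi(x)=P_{T(x)}[-\nabla\psi(x)]$. The *face gradient* $\nabla_{\mathcal A}\psi(x)$ is the projection of $\nabla\psi(x)$ onto $\{v: c_i^Tv=0,\ i\in\mathcal A(x)\}$. All gradients are taken with respect to $x$.

## 2. A counting theorem for nearly stationary values

### 2.1. Definable families

We fix an o-minimal structure on the real field; see [9]. The semialgebraic sets form one such structure. A larger one contains the exponential function, hence $(t,p)\mapsto t^p$ for $t>0$, and all analytic functions restricted to compact boxes. A family of sets or maps is definable if it is jointly definable in its argument and its parameter. We use four standard facts [9].

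- A set described by a first-order formula in definable sets is definable.
- The members of a definable family of subsets of $R$ are unions of a uniformly bounded number of points and open intervals.
- A definable function of one variable is $C^1$ and either constant or strictly monotone on each of finitely many open intervals, which cover all but finitely many points of its domain.
- A definable family of nonempty sets has a definable selection.

**Lemma 2.1.** *Let $\chi_w:D_w\to R^q$, $D_w\subset R$, be a definable family of maps with values in a fixed ball. Let a finite partition of $R^q$, depending definably on $w$, be given. There is a constant $c$, independent of $w$, such that $D_w$ is a union of at most $c$ points and open intervals, $\chi_w$ is $C^1$ and stays in one member of the partition on each of these intervals, and $\int_{D_w}\|\chi_w'\|\le c$.*

*Proof.* Call a point of $D_w$ good if, on a neighborhood of it, $\chi_w$ is defined, is $C^1$, stays in one member of the partition, and has constant or strictly monotone coordinates. The remaining points form a finite set depending definably on $w$, so their number is uniformly bounded. The good points form a uniformly bounded number of open intervals. On each of them every coordinate is monotone, so its variation is at most the diameter of the ball. ∎

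### 2.2. The counting theorem

Let $U\subset R^n$ be open and definable. Let $Y\subset U$ be a finite disjoint union of definable embedded $C^1$ submanifolds, called strata. In section 3 these will be the relative interiors of the faces of $\Omega$.

Let $H:U\times(0,1]\to R$ be definable, with $H$ and $\nabla H$ continuous. For $x\in Y$, let $\nabla_YH(x,\mu)$ be the projection of $\nabla H(x,\mu)$ onto the tangent space of the stratum containing $x$. Given $\varrho>0$, put

$$X=\{x\in Y:\|x\|\le\varrho\},\qquad K_\mu=\{x\in X:\|\nabla_YH(x,\mu)\|\le2\}.$$

**Theorem 2.2.** *There is a constant $N$ with the following property. Let $1\ge\mu_0\ge\mu_1\ge\cdots>0$ and $y^0,y^1,\dots$ satisfy, for all $k$,*

$$y^k\in K_\nu\quad\text{for every }\nu\in[\mu_{k+1},\mu_k],\tag{2.1}$$

$$\Delta_k:=H(y^k,\mu_{k+1})-H(y^{k+1},\mu_{k+1})\ge0.\tag{2.2}$$

*Then*

$$\sum_{k=0}^\infty\min\{1,\Delta_k\}\le N.\tag{2.3}$$

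*If $U$, $H$ and the strata range over a definable family, with $n$, $\varrho$ and the number of strata fixed, then one constant $N$ serves the whole family.*

Nothing is assumed about how $y^{k+1}$ is found. It may be far from $y^k$ and lie in another stratum. The numbers $\mu_k$ may depend on the points in any way.

The first step of the proof is a form of Yomdin's estimate for near-critical values [23], obtained by selecting a curve across the level sets as in [15]. In the fourth step we bound a speed by the speed of a definable curve, an idea used for sweeping processes in [8].

*Proof.* Every object below is defined uniformly in the parameter of the family. Hence all constants are independent of that parameter.

*Step 1: the nearly stationary values have bounded measure.* Let $C_\mu=H(K_\mu,\mu)$. Select definably $\chi_\mu(t)\in K_\mu$ with $H(\chi_\mu(t),\mu)=t$ for $t\in C_\mu$. On each interval given by Lemma 2.1 the curve stays in one stratum, so its derivative is tangent to that stratum. Differentiation gives

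$$1=\langle\nabla_YH(\chi_\mu(t),\mu),\chi_\mu'(t)\rangle\le2\|\chi_\mu'(t)\|.$$

Thus $|C_\mu|\le2c$, and $C_\mu$ has at most $c$ components. It follows that

$$S_\mu:=C_\mu+[-1,0]\quad\text{satisfies}\quad|S_\mu|\le M:=3c.$$

*Step 2: a bounded potential.* For $x\in X$ define

$$V(x,\mu)=\big|S_\mu\cap(-\infty,H(x,\mu)]\big|\in[0,M].$$

This function is definable, since it is the sum of the lengths of boundedly many intervals with definable endpoints. Clearly

$$|V(x,\mu)-V(x',\mu)|\le|H(x,\mu)-H(x',\mu)|.\tag{2.4}$$

If $x\in K_\mu$, then $S_\mu$ contains the unit interval whose right endpoint is $H(x,\mu)$. Hence (2.1) and (2.2) give

$$\min\{1,\Delta_k\}\le V(y^k,\mu_{k+1})-V(y^{k+1},\mu_{k+1}).\tag{2.5}$$

It remains to bound the growth of $V$ caused by changes of $\mu$. For any curve $x(\cdot)$ in $X$, write $v(\mu)=V(x(\mu),\mu)$. By (2.4),

$$|V(x(\mu),\nu)-V(x(\mu),\mu)|\le|H(x(\mu),\nu)-H(x(\nu),\nu)|+|v(\nu)-v(\mu)|.\tag{2.6}$$

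*Step 3: jumps occur at finitely many parameters.* Let $E$ be the definable set of those $\mu$ at which $V(x,\cdot)$ is discontinuous for some $x\in X$. If $E$ were infinite, it would contain an interval. Select definably a witness $x(\mu)$ on that interval. On a smaller open interval both $x(\cdot)$ and $v$ are continuous. For $\mu$ in it, the right side of (2.6) tends to zero as $\nu\to\mu$, which contradicts the choice of $x(\mu)$. Hence $E$ is finite, and its cardinality is at most a constant $e$.

*Step 4: the speed of the potential is integrable.* Define

$$\sigma(x,\mu)=\limsup_{\nu\to\mu}\frac{|V(x,\nu)-V(x,\mu)|}{|\nu-\mu|},\qquad\bar\sigma(\mu)=\sup_{x\in K_\mu}\sigma(x,\mu)\in[0,\infty],$$

with $\bar\sigma(\mu)=0$ if $K_\mu=\emptyset$. Let $B>0$. Wherever $K_\mu\ne\emptyset$, select, definably in $(\mu,B)$, a point $x(\mu)\in K_\mu$ with

$$\sigma(x(\mu),\mu)\ge\tfrac12\min\{\bar\sigma(\mu),B\}.$$

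Apply Lemma 2.1 to the bounded curve $\mu\mapsto(x(\mu),v(\mu))$. For $\mu$ in one of the resulting intervals, the mean value theorem and the continuity of $\nabla H$ give

$$H(x(\nu),\nu)-H(x(\mu),\nu)=\langle\nabla H(x(\mu),\mu),x'(\mu)\rangle(\nu-\mu)+o(|\nu-\mu|).$$

The vector $x'(\mu)$ is tangent to the stratum and $x(\mu)\in K_\mu$. So the inner product is at most $2\|x'(\mu)\|$ in absolute value. By (2.6),

$$\tfrac12\min\{\bar\sigma(\mu),B\}\le2\|x'(\mu)\|+|v'(\mu)|.$$

By Lemma 2.1, the integral of the right side is bounded independently of $B$. Letting $B\to\infty$ yields $\int_0^1\bar\sigma\le W$ for a constant $W$.

*Step 5: summation.* Put $a_k=V(y^k,\mu_{k+1})-V(y^k,\mu_k)$. This is zero if $\mu_{k+1}=\mu_k$. The nondegenerate intervals $[\mu_{k+1},\mu_k]$ have disjoint interiors, so at most $2e$ of them meet $E$. For these we use $a_k\le M$.

On each of the other intervals, $V(y^k,\cdot)$ is continuous and definable, hence piecewise $C^1$ and piecewise monotone. By (2.1), the absolute value of its derivative is at most $\bar\sigma$. Therefore $a_k\le\int_{\mu_{k+1}}^{\mu_k}\bar\sigma$.

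Finally, (2.5) reads

$$\min\{1,\Delta_k\}\le V(y^k,\mu_k)-V(y^{k+1},\mu_{k+1})+a_k.$$

Summing gives (2.3) with $N=M+2eM+W$. ∎

## 3. Smoothing active set method

### 3.1. Structure of the method

The method uses a smoothing function $\tilde f$ and a tolerance function $\varepsilon$.

**Assumption 3.1.**

(i) The function $\tilde f:U\times(0,1]\to R$ is definable, where $U\supset\Omega$ is open. Both $\tilde f$ and $\nabla\tilde f$ are continuous, and $\tilde f(x',\mu)\to f(x)$ as $x'\to x$ in $\Omega$ and $\mu\downarrow0$.

(ii) The gradient $\nabla\tilde f(\cdot,\mu)$ is Lipschitz on $\Omega$ with a constant $L(\mu)\ge1$.

(iii) The function $\varepsilon:(0,1]\to(0,\infty)$ is continuous and definable, and $L(\mu)\varepsilon(\mu)\to0$ as $\mu\downarrow0$.

For example, let $\Omega$ be bounded and $f=\Theta+\sum_i|h_i|^p$ with polynomials $\Theta,h_i$ and $0<p\le1$. Then we may take

$$\tilde f=\Theta+\sum_i(h_i^2+\mu^2)^{p/2},\qquad L(\mu)=O(\mu^{p-2}),\qquad\varepsilon(\mu)=\mu^2.\tag{3.1}$$

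More generally, every continuous definable $f$ on a bounded $\Omega$ has a smoothing function of the required kind, for instance the Lasry–Lions envelope [16] of $f\circ P_\Omega$.

On the faces we use any linearly constrained optimizer (LCO) with the three properties required in [24]. Applied to a smooth function $\psi$ from a feasible point, it generates feasible iterates such that:

- **F1.** The values of $\psi$ do not increase.
- **F2.** No active constraint becomes inactive.
- **F3.** If the active set is eventually constant, then $\|\nabla_{\mathcal A}\psi\|$ tends to zero along a subsequence.

No angle condition or sufficient decrease condition is imposed.

**Algorithm 3.1.** Choose $x^0\in\Omega$, $\mu_0\in(0,1]$ and $\zeta\in(0,1)$. For $k=0,1,\dots$, put $\varepsilon_k=\varepsilon(\mu_k)$ and $r_k=\mu_k/(k+2)^2$, and do the following.

1. *Face step.* Starting from $x^k$, apply the LCO to
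$$\psi_k(x)=\tilde f(x,\mu_k)+\frac{\varepsilon_k}{2}\sqrt{\|x-x^k\|^2+r_k^2}.$$
Let $y^k$ be the first iterate, possibly $x^k$ itself, with $\|\nabla_{\mathcal A}\psi_k(y^k)\|\le\varepsilon_k/2$.

2. *Release test.* Compute $z^k=P_\Omega[y^k-\nabla\tilde f(y^k,\mu_k)/L(\mu_k)]$. If
$$\tilde f(z^k,\mu_k)\le\tilde f(y^k,\mu_k)-\varepsilon_k,\tag{3.2}$$
set $x^{k+1}=z^k$ and $\mu_{k+1}=\mu_k$. We call such an iteration a *release*.

3. *Update.* Otherwise set $x^{k+1}=y^k$, and let $\mu_{k+1}$ be the least number in $[\zeta\mu_k,\mu_k]$ such that
$$\|\nabla_{\mathcal A}\tilde f(y^k,\nu)\|\le2\varepsilon(\nu)\quad\text{for all }\nu\in[\mu_{k+1},\mu_k].\tag{3.3}$$

We call the points $y^k$ the outer iterates. A rejected trial point $z^k$ is not an iterate. Remark 3.4 gives a closed formula that can replace the search in step 3.

The anchoring term is a smoothed version of the perturbation in Ekeland's principle [10]. The idea of leaving a face only for a sufficiently large gain is classical [11, 12]. For a fixed convex function it works because the face gradient bounds the decrease still available on the face. That bound is false without convexity, and Theorem 2.2 takes its place.

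### 3.2. Convergence analysis

**Lemma 3.2.** *Under Assumption 3.1 and F1–F3, each face step terminates, and*

$$\|\nabla_{\mathcal A}\tilde f(y^k,\mu_k)\|\le\varepsilon_k,\qquad\tilde f(y^k,\mu_k)\le\tilde f(x^k,\mu_k),\tag{3.4}$$

$$\|y^k-x^k\|\le r_k+\frac{2}{\varepsilon_k}\big(\tilde f(x^k,\mu_k)-\tilde f(y^k,\mu_k)\big).\tag{3.5}$$

*Proof.* In an infinite run of the LCO the active set would become constant by F2, and F3 would then force the stopping test to hold. The gradient of the anchoring term has norm at most $\varepsilon_k/2$, which gives the first inequality. By F1,

$$\frac{\varepsilon_k}{2}\Big(\sqrt{\|y^k-x^k\|^2+r_k^2}-r_k\Big)\le\tilde f(x^k,\mu_k)-\tilde f(y^k,\mu_k).$$

This gives the other two. ∎

By (3.4) and continuity, step 3 is well defined.

The outer iterates are bounded if $\Omega$ is bounded. They are also bounded if $f$ has bounded level sets in $\Omega$ and

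$$f\le\tilde f(\cdot,\nu)\le\tilde f(\cdot,\mu)\quad\text{on }\Omega\text{ whenever }\nu\le\mu,\tag{3.6}$$

because then $f(y^k)\le\tilde f(y^k,\mu_k)\le\tilde f(x^0,\mu_0)$.

We can now state the main result.

**Theorem 3.3.** *Let Assumption 3.1 hold and let $\varrho\ge1$. There is a constant $N$, depending only on $\Omega$, $\tilde f$, $\varepsilon$ and $\varrho$, such that every run of Algorithm 3.1 with an LCO satisfying F1–F3 and with $\sup_k\|y^k\|\le\varrho$ has the following properties.*

*(a) There are at most $N$ releases. Over the whole run, including all LCO iterations, the active set changes at most $N+n(N+1)$ times. Thus the iterates eventually stay in the relative interior of one face of $\Omega$.*

*(b) $\sum_k\|y^{k+1}-y^k\|\le1+2\varrho N$. In particular, $y^k$ converges to a point $x^*\in\Omega$.*

*(c) We have $\mu_k\to0$, $z^k\to x^*$ and $\nabla_\Omega\tilde f(z^k,\mu_k)\to0$. Consequently $x^*$ is a stationary point of (1.1) associated with $\tilde f$ in the sense of [24, Definition 3.3], that is,*

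$$\liminf_{x\to x^*,\ x\in\Omega,\ \mu\downarrow0}\langle\nabla\tilde f(x,\mu),x-v\rangle\le0\quad\text{for all }v\in\Omega.$$

*For fixed $n$, $\varrho$ and number of constraints, one constant $N$ serves any definable family of data $(\Omega,\tilde f,\varepsilon)$.*

*Proof.* Apply Theorem 2.2 with $Y=\Omega$, with the sets on which $\mathcal A(x)$ is constant as strata, and with

$$H(x,\mu)=\tilde f(x,\mu)/\varepsilon(\mu).$$

Then $\nabla_YH=\nabla_{\mathcal A}\tilde f/\varepsilon$. Condition (2.1) follows from (3.4) at a release and from (3.3) at an update.

At a release, (3.2) and (3.4) give $\Delta_k\ge1$. At an update we have $x^{k+1}=y^k$, so (3.4) gives $\Delta_k\ge0$. Hence (2.3) holds, with the asserted uniformity.

(a) Each release contributes $1$ to the sum in (2.3), so there are at most $N$ releases. Between releases the active set can only grow, by F2. Each enlargement lowers the dimension of the smallest face containing the iterate. Thus each of the at most $N+1$ stretches without a release contains at most $n$ changes.

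(b) If $\Delta_k\ge1$, we use $\|y^{k+1}-y^k\|\le2\varrho$. If $\Delta_k<1$, iteration $k$ is an update, and (3.5) gives $\|y^{k+1}-y^k\|\le r_{k+1}+2\Delta_k$. In both cases

$$\|y^{k+1}-y^k\|\le r_{k+1}+2\varrho\min\{1,\Delta_k\}.\tag{3.7}$$

Since $\sum_kr_k<1$, the bound follows from (2.3).

(c) Suppose that $\mu_k\downarrow\bar\mu>0$. The map $\nabla H$ is uniformly continuous on $X\times[\zeta\bar\mu,1]$. So there is $h>0$ such that $\|\nabla H(x,\nu)-\nabla H(x,\mu)\|\le1$ on this set whenever $|\nu-\mu|\le h$. By (3.4), every update then lowers $\mu$ by at least $\min\{h,(1-\zeta)\bar\mu\}$. By (a) there are infinitely many updates, a contradiction. Hence $\mu_k\to0$.

Let $k$ be an update and write $L_k=L(\mu_k)$. The descent lemma and the failure of (3.2) give

$$\frac{L_k}{2}\|z^k-y^k\|^2\le\tilde f(y^k,\mu_k)-\tilde f(z^k,\mu_k)<\varepsilon_k.$$

Since $L_k\ge1$ and $\varepsilon_k\to0$, we obtain $z^k\to x^*$.

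The vector $L_k(y^k-z^k)-\nabla\tilde f(y^k,\mu_k)$ is normal to $\Omega$ at $z^k$. The norm of the projected gradient is the distance from the negative gradient to the normal cone. Therefore

$$\|\nabla_\Omega\tilde f(z^k,\mu_k)\|\le2L_k\|z^k-y^k\|\le\sqrt{8L_k\varepsilon_k}\to0.$$

Finally,

$$\langle\nabla\tilde f(z^k,\mu_k),u\rangle\ge-\|\nabla_\Omega\tilde f(z^k,\mu_k)\|\,\|u\|\quad\text{for all }u\in T(z^k).\tag{3.8}$$

Taking $u=v-z^k$ proves stationarity. ∎

*Remark 3.4.* The proof uses step 3 only through (3.3) and $\mu_k\downarrow0$. Suppose that, for $x\in\Omega$ and $\nu\in[\zeta\mu,\mu]$,

$$\varepsilon(\nu)\ge\tfrac34\varepsilon(\mu),\qquad\|\nabla\tilde f(x,\nu)-\nabla\tilde f(x,\mu)\|\le\Lambda(\mu)(\mu-\nu),$$

where $\Lambda$ is positive and continuous. Then the explicit update

$$\mu_{k+1}=\max\Big\{\zeta\mu_k,\ \mu_k-\frac{\varepsilon_k}{2\Lambda(\mu_k)}\Big\}$$

has both properties, and Theorem 3.3 remains valid.

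For (3.1) we may take $\zeta=\sqrt3/2$ and $\Lambda(\mu)=O(\mu^{p-2})$. The parameter then falls below $\mu$ after $O(\mu^{p-3})$ updates. This is slower than a geometric schedule. In the next two subsections the geometric schedule is recovered.

### 3.3. Smooth minimization

If $f$ is smooth, take $\tilde f=f$, $\varepsilon(\mu)=\mu$ and $\zeta=1/2$. Then (3.3) holds automatically, and step 3 halves the tolerance.

**Corollary 3.5.** *Let $f$ be definable and $C^1$ on an open set containing $\Omega$, with Lipschitz gradient and bounded level sets on $\Omega$. Then Algorithm 3.1 makes finitely many releases, and $y^k$ converges to a stationary point $x^*$ of (1.1). The iterates eventually stay in the relative interior of one face $\Phi$, which is contained in the face exposed by $-\nabla f(x^*)$.*

*Proof.* Condition (3.6) holds, so Theorem 3.3 applies. Since $\nabla f$ is continuous, part (c) says that $x^*$ maximizes $\langle-\nabla f(x^*),\cdot\rangle$ over $\Omega$. Passing to the limit in (3.4) shows that this linear function is constant on $\Phi$. Since $x^*\in\Phi$, the inclusion follows. ∎

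Thus the conclusions of [24, Theorems 2.3 and 2.6] hold for Algorithm 3.1 without assuming convergence, linear independence or a second-order condition. The stationary points need not be isolated.

### 3.4. The $\ell_p$ sparse optimization model

Let $0<p<1$, $\tau>0$ and $J\subset\{1,\dots,n\}$. Consider

$$\min\ f(x)=\Theta(x)+\tau\sum_{i\in J}x_i^p\quad\text{s.t.}\quad x\in\Omega,\tag{3.9}$$

where the constraints $x_i\ge0$, $i\in J$, are among those defining $\Omega$. We assume that $\Theta$ is definable and $C^1$ on an open set containing $\Omega$, that $\nabla\Theta$ is Lipschitz on $\Omega$, and that $f$ has bounded level sets in $\Omega$.

This covers the nonnegative $\ell_2-\ell_p$ model and the simplex-constrained unmixing subproblem of [24]. Terms $|a^Tx-b|^p$ and $(a^Tx-b)_+^p$ take this form after epigraph variables are introduced.

We replace $t^p$ by its tangent line below $\mu$, as in Lu [18]:

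$$\varphi_\mu(t)=\begin{cases}t^p,&t\ge\mu,\\(1-p)\mu^p+p\mu^{p-1}t,&t<\mu,\end{cases}\qquad\tilde f(x,\mu)=\Theta(x)+\tau\sum_{i\in J}\varphi_\mu(x_i).$$

Then $\varphi_\mu'(t)=p\max\{t,\mu\}^{p-1}$. For $t\ge0$ and $\nu\le\mu$ we have $t^p\le\varphi_\nu(t)\le\varphi_\mu(t)\le t^p+\mu^p$. Hence Assumption 3.1 and (3.6) hold with $L(\mu)=O(\mu^{p-2})$ and $\varepsilon(\mu)=\mu^2$. We take $\zeta=2^{-1/2}$.

**Theorem 3.6.** *Apply Algorithm 3.1 to (3.9) with these choices. Then the conclusions of Theorem 3.3 hold. If $\Theta$ is a polynomial, $N$ depends only on its degree, $n$, the number of constraints and $\varrho$. Moreover, with $I=\{i\in J:x_i^*=0\}$:*

*(a) For all large $k$, $\{i\in J:y_i^k=0\}=I$ and $\mu_{k+1}=\zeta\mu_k$.*

*(b) The point $x^*$ is stationary for the restriction of $f$ to $\{x\in\Omega:x_I=0\}$, which is smooth near $x^*$.*

*(c) If $\Theta$ is analytic near $x^*$, then $y^k\to x^*$ R-linearly in the outer index $k$.*

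*Proof.* The outer iterates are bounded by (3.6), so Theorem 3.3 applies. For polynomials of bounded degree, the data form a definable family with parameters $c_i$, $d_i$, $\tau$, $p$ and the coefficients of $\Theta$. This gives the claim about $N$.

(a) We first prove a lower bound of the type introduced in [7]. There is $b>0$ such that

$$y\in X,\quad\mu\le b,\quad\|\nabla_{\mathcal A}\tilde f(y,\mu)\|\le1\quad\Longrightarrow\quad y_i\notin(0,b)\ \text{ for all }i\in J.\tag{3.10}$$

Suppose not. After passing to a subsequence, there are $\nu_j\to0$ and points $w^j\to\bar w$ in $X$ with a common active set, such that $\|\nabla_{\mathcal A}\tilde f(w^j,\nu_j)\|\le1$ and $0<w_i^j\to0$ for some fixed $i\in J$. Let $\Phi$ be the closed face determined by this active set. Put

$$\bar I=\{i\in J:\bar w_i=0\},\qquad t_j=\sum_{i\in\bar I}w_i^j.$$

Then $0<t_j\to0$.

The polyhedron $\{x\in\Phi:x_{\bar I}=0\}$ contains $\bar w$. By Hoffman's error bound [14], it contains points $v^j$ with $\|w^j-v^j\|\le\kappa t_j$ for a constant $\kappa$. The vector $w^j-v^j$ is tangent to $\Phi$. Also, $\nabla\Theta(w^j)$ and the penalty derivatives with indices in $J\setminus\bar I$ are bounded. Thus, for a constant $C$,

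$$\kappa t_j\ge\langle\nabla\tilde f(w^j,\nu_j),w^j-v^j\rangle\ge\tau p\max\{t_j,\nu_j\}^{p-1}t_j-Ct_j.$$

Dividing by $t_j$ and letting $j\to\infty$ gives a contradiction. This proves (3.10).

By (3.4), for large $k$ each $y_i^k$ with $i\in J$ is either zero or at least $b$. Since $y^k\to x^*$, the zero set is eventually $I$.

For such $k$ and $\nu\le\mu_k\le b$, only the components of $\nabla\tilde f(y^k,\nu)$ indexed by $I$ depend on $\nu$. The face gradient does not depend on these components. Since $2\varepsilon(\zeta\mu_k)=\varepsilon_k$, condition (3.3) holds on all of $[\zeta\mu_k,\mu_k]$. As releases eventually stop, $\mu_{k+1}=\zeta\mu_k$ for all large $k$.

(b) Let $v\in\Omega$ with $v_I=0$. For large $k$ we have $\mathcal A(z^k)\subset\mathcal A(x^*)$, so $v-x^*\in T(z^k)$. The components of this vector indexed by $I$ vanish. Passing to the limit in (3.8) gives

$$\langle\nabla\Theta(x^*),v-x^*\rangle+\tau p\sum_{i\in J\setminus I}(x_i^*)^{p-1}(v_i-x_i^*)\ge0.$$

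(c) On the affine hull of the final face we have $x_I=0$, so the restriction of $f$ to it is analytic near $x^*$. For large $k$ its gradient at $y^k$ is $\nabla_{\mathcal A}\tilde f(y^k,\mu_k)$. By the Łojasiewicz gradient inequality [17] and (3.4), there are $C,\delta>0$ such that

$$|f(y^k)-f(x^*)|\le C\varepsilon_k^{1+\delta}.$$

For large $k$, part (a) gives $\varepsilon_{k+1}=\varepsilon_k/2$ and

$$\Delta_k=\frac{f(y^k)-f(y^{k+1})}{\varepsilon_{k+1}}=O(\varepsilon_k^\delta).$$

Both terms on the right side of (3.7) therefore decay geometrically. ∎

## 4. Two examples

We now show that definability alone does not give these results for the algorithms of [24].

**Example 1 (the switching rule).** Algorithm 2.1 of [24] leaves its face phase when

$$\|\nabla_{\mathcal A}f\|\le\theta\|\nabla_\Omega f\|^s,\tag{4.1}$$

with $s=1$, and then reduces $\theta\in(0,1)$. It next takes Armijo projected gradient steps, with step sizes at most one, until (4.1) fails. We show that this rule can zigzag for every $s\in[1,2)$.

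Choose an integer $q\ge2$ with $2q-1>sq$, and consider

$$\min\ (x_2-x_1^q)^2+x_1^{2q}\quad\text{s.t.}\quad x_2\ge0.$$

The level sets are bounded, the origin is the only stationary point, and linear independence holds there. Let the LCO map $(x_1,x_2)$ to $(x_1/2,0)$. It satisfies F1, because $f(x_1/2,0)=2^{1-2q}x_1^{2q}\le f(x_1,x_2)$, and it plainly satisfies F2 and F3.

Start at $(t,0)$ with $t>0$ small. There

$$\nabla f=(4qt^{2q-1},-2t^q),\qquad\|\nabla_{\mathcal A}f\|=4qt^{2q-1},\qquad\|\nabla_\Omega f\|\ge2t^q.$$

A projected gradient step leads to a point with $0<x_1<t$ and $0<x_2\le2t^q$. At that point $\|\nabla_{\mathcal A}f\|=\|\nabla_\Omega f\|\in(0,1)$, so (4.1) fails.

The LCO then returns to the face $x_2=0$ and halves $x_1$ repeatedly. Since $2q-1>sq$, inequality (4.1) holds after finitely many steps, however small $\theta$ has become. The cycle repeats, and the constraint is released infinitely often.

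At these points a projected gradient step gains an amount of order $\|\nabla_\Omega f\|^2$. So the test (3.2) corresponds to the limiting exponent $s=2$.

**Example 2 (the parameter update).** Algorithm 3.1 of [24] runs its inner method until $\|\nabla_\Omega\tilde f(x,\mu_k)\|\le\hat\gamma\mu_k$, and may then set $\mu_{k+1}=\zeta\mu_k$. For any $\hat\gamma>0$ and $\zeta\in(0,1)$, we construct a semialgebraic smoothing function on which its outer iterates alternate between two disjoint faces.

Let $\Omega=[-1,1]^2$, $f=0$ and $\kappa=\zeta^{-1/3}$. Define

$$a(u,t)=-t+\frac{3(u-t)}{2(\kappa-1)},\qquad q_\pm(u,t)=(a(u,t)\pm1)^2+\frac{(t\mp3)^2}{64},$$

$$G=-128\hat\gamma\big[(1-q_+)_+^2+(1-q_-)_+^2\big],\qquad\tilde f(x,\mu)=\mu\,G(\mu^{-1/3}x_1,x_2).$$

The function $G$ is even, has compact support and has a Lipschitz gradient. Hence $|\tilde f-f|=O(\mu)$, and $\nabla\tilde f(\cdot,\mu)$ has Lipschitz constant $O(\mu^{1/3})$.

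The sets $\{q_+<1\}$ and $\{q_-<1\}$ lie on opposite sides of the line $a=0$. Therefore the sublevel set $\{G\le-8\hat\gamma\}$ has exactly two components, $W_\pm=\{q_\pm\le3/4\}$. Note also that

$$q_-(\kappa,1)=q_+(-\kappa,-1)=\tfrac12.$$

As the LCO, use the projected gradient method on the current face with unit step. Take $\mu_0$ small and $x^0=(\kappa\mu_0^{1/3},1)$. In outer iteration $k$, use the coordinates $u=\mu_k^{-1/3}x_1$ and $t=x_2$.

Suppose that iteration $k$ starts in $W_-$, as iteration $0$ does. All step sizes are at most one, and so is the Lipschitz constant of the gradient. Hence $\tilde f(\cdot,\mu_k)$ does not increase along the segment between consecutive inner iterates, and these iterates remain in $W_-$. In particular $|x_1|<1$. The inner loop terminates by [24, (2.11)].

On $W_-$ we have $\nabla G=256\hat\gamma(1-q_-)\nabla q_-$, and the scalar factor is at least $64\hat\gamma$. At termination, the first component of the stopping test gives $|\partial_uG|\le\hat\gamma\mu_k^{1/3}$. Thus $a=1+O(\mu_k^{1/3})$. For small $\mu_0$ it follows that

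$$\partial_tq_-=2(a-1)\,\partial_ta+\frac{t+3}{32}\ge\frac1{32},\qquad\frac{\partial\tilde f}{\partial x_2}\ge2\hat\gamma\mu_k.$$

The stopping test therefore forces $t=-1$, and then $u=-1+O(\mu_k^{1/3})$.

The update of $\mu$ multiplies $u$ by $\kappa$. The next iteration thus starts near $(-\kappa,-1)$, inside $W_+$. By symmetry and induction,

$$x_2^k=(-1)^k\quad\text{for all }k.$$

The iterates do not converge, and the active set never settles. In contrast, Theorem 3.3 applies to this smoothing function with $\varepsilon(\mu)=\mu$.

To make the objective non-Lipschitz, add a term $|x_3|^p$, smooth it as in [24], and start at $x_3=0$. The run is unchanged.

## 5. Concluding remarks

For definable smoothing functions and bounded iterates, Algorithm 3.1 reduces problem (1.1) to a single face after boundedly many active set changes, and its outer iterates converge. Both facts follow from the one inequality (2.3), which replaces the usual nondegeneracy and second-order hypotheses.

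The results have the following limits. The constant $N$ is not explicit, and it counts changes of the active set rather than the iterations before the last change. In a degenerate problem the final active set may be smaller than $\mathcal A(x^*)$. The limit is stationary but need not be a local minimizer. Outside the settings of sections 3.3 and 3.4, the smoothing parameter may decrease slowly.

Theorem 2.2 holds for arbitrary definable strata. It may therefore also be useful for nonlinear constraints and for methods that adapt the rank of a matrix.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.

[3] W. Bian and X. Chen, *Linearly constrained non-Lipschitz optimization for image restoration*, SIAM J. Imaging Sci., 8 (2015), pp. 2294–2322.

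[4] J. V. Burke and J. J. Moré, *On the identification of active constraints*, SIAM J. Numer. Anal., 25 (1988), pp. 1197–1211.

[5] P. H. Calamai and J. J. Moré, *Projected gradient methods for linearly constrained problems*, Math. Program., 39 (1987), pp. 93–116.

[6] X. Chen, *Smoothing methods for nonsmooth, nonconvex minimization*, Math. Program., 134 (2012), pp. 71–99.

[7] X. Chen, F. Xu, and Y. Ye, *Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization*, SIAM J. Sci. Comput., 32 (2010), pp. 2832–2852.

[8] A. Daniilidis and D. Drusvyatskiy, *Sweeping by a tame process*, Ann. Inst. Fourier, 67 (2017); arXiv:1412.8581.

[9] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[10] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[11] R. Fletcher, *Practical Methods of Optimization*, 2nd ed., Wiley, Chichester, 1987.

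[12] A. Friedlander and J. M. Martínez, *On the maximization of a concave quadratic function with box constraints*, SIAM J. Optim., 4 (1994), pp. 177–192.

[13] W. W. Hager and H. Zhang, *An active set algorithm for nonlinear optimization with polyhedral constraints*, Sci. China Math., 59 (2016), pp. 1525–1542.

[14] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[15] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

[16] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math., 55 (1986), pp. 257–266.

[17] S. Łojasiewicz, *Une propriété topologique des sous-ensembles analytiques réels*, in Les Équations aux Dérivées Partielles, CNRS, Paris, 1963, pp. 87–89.

[18] Z. Lu, *Iterative reweighted minimization methods for $l_p$ regularized unconstrained nonlinear programming*, Math. Program., 147 (2014), pp. 277–307.

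[19] S. Schechtman, *The gradient's limit of a definable family of functions admits a variational stratification*, arXiv:2402.08272.

[20] M. Tao, *Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods*, arXiv:2608.20859, 2026.

[21] M. Tao, *Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework*, arXiv:2609.28306, 2026.

[22] L. Wang and X. Chen, *An adaptive smoothing algorithm for non-Lipschitz optimization on manifolds with complexity guarantees*, arXiv:2604.18325, 2026.

[23] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983), pp. 495–515.

[24] C. Zhang and X. Chen, *A smoothing active set method for linearly constrained non-Lipschitz nonconvex optimization*, SIAM J. Optim., 30 (2020), pp. 1–30.

[25] *Non-oscillation of real analytic gradient trajectories*, preprint, arXiv:2612.21513, 2026.

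[26] *Non-oscillation of gradient trajectories for definable potentials*, preprint, arXiv:2612.33902, 2026.
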